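# Complexity of computing order-invariant Ψ-dimensions: tight bounds under the exponential time hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A family $\Psi$ of maps from labels to $\{0,1,*\}$ defines two generalizations of the VC-dimension to multivalued functions. The uniform one applies the same map at every point, and the nonuniform one may apply a different map at each point. We determine the time needed to compute them from a matrix with $n$ entries, for every nontrivial $\Psi$ that depends only on the order of the labels. The algorithms are unconditional. The lower bounds assume the exponential time hypothesis (ETH) or its strong form (SETH).

1. If $\Psi$ cannot realize every dichotomy of a finite set of labels, the optimal time under SETH is $n^{(\gamma+o(1))\log_2 n}$. Here $\gamma=1/4$ in the uniform case and $\gamma=\max\{1/4,\delta(\Psi)\}$ in the nonuniform case, where $\delta(\Psi)$ is an explicit multiple of $1/2$. Thus $\gamma=1/4$ for the Natarajan and graph dimensions, and $\gamma=1/2$ for the pseudo-dimension.
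2. For these families, testing whether one given set is nonuniformly shattered takes polynomial time if $\delta(\Psi)=0$. Otherwise its optimal constant under SETH is $\gamma=\delta(\Psi)$.
3. If $\Psi$ realizes every dichotomy, the optimal time under ETH is $2^{\Theta(n)}$.

## 1. Introduction

The sample complexity of learning a class of $\{0,1\}$-valued functions is governed by its VC-dimension. For functions with more values, similar roles are played by the Natarajan dimension, the graph dimension and the pseudo-dimension. Ben-David et al. [2] described all three by one scheme. A family $\Psi$ of maps turns labels into bits, and the $\Psi$-dimension is the largest VC-dimension obtainable in this way.

Suppose that the class is given as a matrix with $n$ entries. Linial et al. [8] observed that its VC-dimension can be found in time $n^{O(\log n)}$. Papadimitriou and Yannakakis [14] proved that the problem is LOGNP-complete. Later work treats its approximability [9, 10] and its parameterized complexity [5].

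Shinohara [15] studied the uniform $\Psi$-dimension for two families. For the family $\Psi_G$ of the graph dimension, he reduced the problem to satisfiability with $O(\log^2 n)$ variables. For the family $\Psi_*$ of all maps, he proved it NP-complete. To our knowledge, no matching time bounds of the precision given below were known for multivalued classes.

We give such bounds for all *order-invariant* families, a class that includes every family named above. Apart from trivial cases, each of them either gives the same dimensions as $\Psi_*$ or is what we call *restricted*.

A restricted family has a weight $\delta(\Psi)\in\{0,\frac12,1,\frac32,\dots\}$, which can be read from the binary words it produces on increasing sequences of labels. We compute its nonuniform dimension in time $n^{(\gamma+o(1))\log n}$, where $\gamma=\max\{1/4,\delta(\Psi)\}$. Under SETH, no smaller constant is possible. The table gives some examples.

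| Maps in $\Psi$ | $\delta(\Psi)$ | $\gamma$ |
|---|---|---|
| one label against another (Natarajan dimension) | $0$ | $1/4$ |
| one label against the rest (graph dimension) | $0$ | $1/4$ |
| thresholds (pseudo-dimension) | $1/2$ | $1/2$ |
| $\{0,1\}$-valued maps with at most $k\ge1$ changes of value | $k/2$ | $k/2$ |
| at most $a\ge2$ labels against the rest | $a-1$ | $a-1$ |

For the pseudo-dimension, exhaustive search gives $\gamma=1$, and the hardness inherited from the VC-dimension gives only $1/4$. Both bounds therefore have to be improved. Whenever $\delta(\Psi)>0$, our lower bound holds even if the set to be shattered is given. This kind of hardness does not arise for the VC-dimension or the uniform graph dimension, where a given set can be checked in polynomial time.

For $\Psi_*$, Shinohara's reduction spends $\Theta(\log n)$ entries on each clause, and so gives a lower bound of $2^{\Omega(n/\log n)}$ under ETH. We raise this to $2^{\Omega(n)}$, which matches exhaustive search up to a constant factor in the exponent.

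Along the way, we answer Shinohara's question on the hardness of the testing dimension. The closest algorithmic work is Chan's generalization of Klee's measure problem [3], whose method we adapt in Section 4.

## 2. Preliminaries

Logarithms are to the base 2. A class is represented by a matrix with $m$ rows, one for each point, and $r$ columns, one for each function. Its size is $n=mr$. The entries are natural numbers, called *labels*. The family $\Psi$ of maps $\mathbb N\to\{0,1,*\}$ is fixed, and constants may depend on it.

**Definition 1** (Ben-David et al. [2]). Rows $x_1,\dots,x_K$ are *$\Psi$-shattered* if there are $\psi_1,\dots,\psi_K\in\Psi$ such that every pattern in $\{0,1\}^K$ equals $(\psi_1(f(x_1)),\dots,\psi_K(f(x_K)))$ for some column $f$. They are *uniformly $\Psi$-shattered* if we can take $\psi_1=\dots=\psi_K$.

In either case, $K\le\log r$.

**Definition 2.** The *nonuniform $\Psi$-dimension problem* asks, given a matrix and $K\ge1$, whether some $K$ rows are $\Psi$-shattered. The *uniform $\Psi$-dimension problem* asks the same for uniform shattering. The *$\Psi$-shattering problem* asks whether the set of all rows of a given matrix is $\Psi$-shattered.

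Let $\varphi$ map a finite set of labels to $\{0,1,*\}$. Its *word* lists its values in increasing order of the labels, omitting $*$. A map *extends* $\varphi$ if it agrees with $\varphi$ wherever $\varphi\ne *$.

**Definition 3.** The family $\Psi$ is *order-invariant* if the existence of an extension of $\varphi$ in $\Psi$ depends only on the word of $\varphi$. In that case, let $L$ consist of the words of extendable maps, together with their bitwise complements. We call $\Psi$

- *trivial* if $01\notin L$;
- *full* if $L$ contains every binary word;
- *restricted* otherwise.

The language $L$ is closed under deleting letters. Call a map *admissible* if its word is in $L$. Complementing the map of a row only permutes the patterns. Hence Definition 1 is unchanged if we use admissible maps in place of members of $\Psi$.

In particular, labels may be replaced by their ranks, and we assume that they have $O(\log n)$ bits. A trivial family shatters no row. A full family gives the same dimensions as $\Psi_*$.

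**Definition 4.** A *template* is an expression $P=c_1^{e_1}\cdots c_h^{e_h}$ in which the letters $c_i\in\{0,1\}$ alternate and $e_i\in\{1,2,\dots\}\cup\{\infty\}$. Each factor is a finite or infinite *run*. The word $P[M]$ is obtained by replacing every $\infty$ by $M$. The language $L(P)$ consists of all subsequences of the words $P[M]$, $M\ge1$. We call $P$ *maximal* if $L(P)$ is maximal under inclusion among the template languages contained in $L$.

The next lemma is the two-letter case of a standard decomposition of languages closed under deletion; see, for example, [1].

**Lemma 1.** *If $\Psi$ is restricted, there are finitely many maximal templates, and their languages cover $L$.*

**Proof.** Some word, say of length $k$, is missing from $L$. A word with $2k$ runs contains every word of length $k$ as a subsequence. Thus the words of $L$ have fewer than $2k$ runs.

Fix alternating letters $c_1,\dots,c_h$, and consider the positive vectors $(f_1,\dots,f_h)$ with $c_1^{f_1}\cdots c_h^{f_h}\in L$. They form a downward closed set. By Dickson's lemma, its complement has finitely many minimal elements. The set is therefore a finite union of boxes $\{f:f_i\le e_i\text{ for all }i\}$, where $e_i=\infty$ is allowed. Hence $L$ is a finite union of template languages.

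If $L(P)\subseteq L$, one member of this union contains $P[M]$ for infinitely many $M$, and so contains $L(P)$. The maximal template languages are thus the maximal members of the union. Finally, a template is determined by the words of its language that have the most runs. □

**Definition 5.** For a template $P$ containing both letters, put
$$
\pi(P)=\sum_{e_i<\infty}e_i-\bigl|\{c\in\{0,1\}:P\text{ has no infinite run of }c\}\bigr|,
$$
$$
\kappa(P)=\bigl|\{i:e_i=e_{i+1}=\infty\}\bigr|.
$$
For restricted $\Psi$, define
$$
\delta(\Psi)=\max_P\left(\pi(P)+\tfrac12\kappa(P)\right),
$$
where $P$ ranges over the maximal templates containing both letters.

Up to complementation, each family in the table has one maximal template. In order, they are $01$, $0^\infty10^\infty$, $0^\infty1^\infty$, the template with $k+1$ infinite runs, and $(0^\infty1)^a0^\infty$.

We next describe admissible maps by finitely many parameters. Rename a given set of at most $r$ labels, in order, as $C,2C,\dots$, where $C$ is a sufficiently large constant. A *setting* of $P$ consists of the following integers in $[1,C(r+1)]$:

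- one *pin* for each letter of each finite run, so that $c^e$ has $e$ pins, with all pins strictly increasing along $P$;
- one *cut* for each pair of adjacent infinite runs, with no condition on their order.

A setting defines a map as follows. A label equal to a pin gets the letter of that pin. Any other label $a$ lies between two consecutive pins, where we add pins at $\pm\infty$. The part of $P$ between these two pins is a sequence of infinite runs. If the sequence is empty, $a$ gets $*$. Otherwise $a$ gets the letter of its $(i+1)$st run, where $i$ is the number of cuts of this sequence that are smaller than $a$.

**Lemma 2.** *The map of a setting of $P$ has its word in $L(P)$. Every map with word in $L(P)$ is extended by the map of a setting of $P$.*

**Proof.** The first statement holds because increasing labels are assigned to the runs in order.

For the second, distribute the labels not mapped to $*$ among the runs of $P$, in order and respecting the exponents. List them from left to right. Insert dummy entries to fill each finite run, and insert a cut between any two adjacent infinite runs. Give each inserted entry the value of its predecessor plus one, or the value 1 if it comes first. Fewer than $C$ entries are inserted, so the list is strictly increasing. Taking the entries of the finite runs as pins gives the required setting. □

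We use two standard hypotheses [6, 7]. *ETH* states that, for some $\varepsilon>0$, 3-SAT with $V$ variables cannot be solved in time $O(2^{\varepsilon V})$. *SETH* states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)V})$.

For fixed $k$ and $\eta>0$, the sparsification lemma [7] writes a $k$-CNF formula as a disjunction of at most $2^{\eta V}$ such formulas with $O(V)$ clauses each, in time $2^{\eta V}V^{O(1)}$. We can also branch on the $\eta V$ most frequent variables. To refute either hypothesis, it therefore suffices to treat *sparse* formulas, in which clause lengths and numbers of occurrences of a variable are bounded by arbitrary fixed constants.

**Lemma 3.** *For any integer $w\ge1$, the variables of a sparse formula can be divided in polynomial time into $\lceil V/w\rceil+O(1)$ groups of size at most $w$, so that no clause contains two variables of one group.*

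**Proof.** Each variable shares a clause with at most $\Delta=O(1)$ others. Place the variables greedily into $\lceil V/w\rceil+\Delta$ groups. At each step, fewer than $\lceil V/w\rceil$ groups are full, and at most $\Delta$ contain a conflicting variable. □

Finally, $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ is the class of problems reducible in polynomial time to CNF satisfiability with $O(\log^2 n)$ variables [11]. To prove hardness for this class, it suffices to treat formulas with $R$ clauses and $O(\log^2R)$ variables.

## 3. Complexity of the uniform Ψ-dimension problems

We begin with the uniform problems, where all restricted families behave alike. The lower bound uses the construction of [15, Theorem 2], with the number of blocks chosen independently of the number of clauses.

**Theorem 1.** *Let $\Psi$ be a restricted order-invariant family. The uniform $\Psi$-dimension problem can be solved in time $n^{(1/4+o(1))\log n}$. Under SETH, for no $\varepsilon>0$ can either $\Psi$-dimension problem be solved in time $O(n^{(1/4-\varepsilon)\log n})$, even on $\{0,1\}$-valued matrices.*

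**Proof.** By Lemmas 1 and 2, applied to all labels of the matrix, it suffices to try $n^{O(1)}$ maps. For each map we try at most $m^K$ sets of rows. The upper bound follows from
$$
K\log m\le\log r\log m\le\tfrac14\log^2n.
$$

On $\{0,1\}$-valued matrices, both dimensions equal the VC-dimension. Take a sparse formula with $V$ variables and $R=O(V)$ clauses, and repeat clauses to make $R$ a power of two. Divide the variables into $G=\lceil\sqrt V\rceil\ge2$ blocks of size at most $G$.

There is a row $(j,a)$ for each block $j$ and each assignment $a$ to that block. There are also $\log R$ *address rows*. For each clause $i$, we include the following columns, all spelling the number of that clause in the address rows.

- For each proper subset $J$ of the blocks, one column has 1 at $(j,a)$ exactly when $j\in J$.
- For each block $j$, one column has 1 throughout the other blocks, and has 1 at $(j,a)$ exactly when $a$ satisfies clause $i$.

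Put $K=G+\log R$. Two rows of a shattered $K$-set differ in at least $2^{K-1}>R$ columns. Two rows of one block differ in at most $R$ columns. Thus a shattered $K$-set consists of the address rows and one row from each block.

Such a set of rows specifies an assignment. Columns of the first kind give every pattern with a 0 in some block. The remaining pattern with address $i$ occurs exactly when the assignment satisfies clause $i$. Hence some $K$-set is shattered if and only if the formula is satisfiable.

Since $\log n\le(2+o(1))\sqrt V$, the excluded running time would decide the formula in time $2^{(1-4\varepsilon+o(1))V}$. This contradicts SETH. □

**Remark 1.** The formulas in [15, Theorems 3 and 6] have at most $(1/4+o(1))\log^2n$ variables. Both problems treated there contain the VC-dimension problem. Under SETH, no polynomial-time reduction can lower the constant $1/4$, since we could then try all assignments.

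The same rows answer a question in the conclusion of [15]. The *testing dimension* of a $\{0,1\}$-valued matrix is the least size of a set of rows that is not shattered.

**Proposition 1.** *Deciding whether the testing dimension is at most $K$ is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard.*

**Proof.** Divide the variables into $K=\lceil\log R\rceil$ blocks of size $O(\log R)$, and use only the rows $(j,a)$. For each clause, include a column with 1 at $(j,a)$ exactly when $a$ satisfies the clause.

In time polynomial in $m$ and $2^K$, one can construct a set of vectors in $\{0,1\}^m$ that shatters every set of at most $K$ coordinates [12]. For each such vector and each block, include the column obtained by overwriting that block with 1's.

A set of at most $K$ rows that misses a block is now shattered. A set with one row in each block shows every nonzero pattern. It shows the zero pattern exactly when its assignment falsifies a clause. □

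## 4. Complexity of the Ψ-shattering problems

In this section the rows are given, and only the maps have to be found. We write $\delta=\delta(\Psi)$.

**Theorem 2.** *Let $\Psi$ be a restricted order-invariant family with $\delta>0$. The $\Psi$-shattering problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard. Under SETH, for no $\varepsilon>0$ can it be solved in time $O(n^{(\delta-\varepsilon)\log n})$.*

The proof rests on a lemma which stores $2\delta$ variables in each pair of rows.

**Lemma 4.** *Consider $G$ groups of $2\delta$ variables with values in $\{1,\dots,q\}$, and $R$ clauses, each a disjunction of conditions $v=a$. Suppose that no clause involves two different variables of one group. There is a matrix with*
$$
K=\max\{2G,\lceil\log q\rceil\}+O(\log(G+R))
$$
*rows and fewer than $2^{K+1}$ columns, whose rows are $\Psi$-shattered if and only if the clauses are satisfiable. It can be built in time $2^{O(K)}$.*

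**Proof.** Fix a maximal template $P$ attaining $\delta$. We may enlarge $P$ in two ways:

- increase one finite exponent by one;
- replace two adjacent runs $c^\infty\bar c^{\,\infty}$ by $c^\infty\bar c\,c\,\bar c^{\,\infty}$, where $\bar c=1-c$.

Each of the finitely many resulting templates $P'$ satisfies $L(P')\supsetneq L(P)$. By maximality, there is a constant $M$ such that
$$
P'[M]\notin L\quad\text{for every such }P'. \tag{1}
$$

Arrange the labels in increasing order, following $P$.

- An infinite run of $c$ contributes $M$ labels, called *anchors* of letter $c$.
- Between adjacent infinite runs, we place a *cut zone* of $2q$ labels.
- A finite run $c^e$ contributes $e$ consecutive *pin zones* of letter $c$, each with $q$ labels.

If a letter has no infinite run, replace one of its pin zones by a single anchor of that letter. There are now $\pi(P)$ pin zones and $\kappa(P)$ cut zones. Fix anchors $\alpha_0$ and $\alpha_1$ of letters 0 and 1.

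Each group receives two rows, say $j$ and $j'$, with unknown maps $\varphi_j$ and $\varphi_{j'}$. Assign one variable to each pin zone in each of the two rows. Assign one variable to each cut zone, shared by the two rows. This accommodates $2\pi(P)+\kappa(P)=2\delta$ variables.

We express the condition $v=a$ by a *term* $A_{v,a}$. If $v$ belongs to a pin zone of letter $c$ in row $j$, the term says that $\varphi_j$ maps the $a$th label of the zone to $c$. If $v$ belongs to a cut zone $z_1<\dots<z_{2q}$ between $c^\infty$ and $\bar c^{\,\infty}$, we define two terms:
$$
A_{v,a}:\quad \varphi_j(z_{2a-1})=c\ \text{ and }\ \varphi_{j'}(z_{2a})=\bar c,
$$
$$
B_{v,a}:\quad \varphi_j(z_{2a})=\bar c\ \text{ and }\ \varphi_{j'}(z_{2a-1})=c.
$$

We impose the following *requirements*, each a disjunction of one or more terms:

(a) for each row and each anchor, that the anchor is mapped to its letter;

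(b) $\bigvee_aA_{v,a}$ for each pin variable $v$;

(c) $\bigvee_aB_{v,a}$ for each cut variable $v$;

(d) each given clause, with $v=a$ replaced by $A_{v,a}$.

**Claim 1.** *Admissible maps meeting all requirements exist if and only if the clauses are satisfiable.*

**Proof.** Given a satisfying assignment, map the anchors to their letters. In the zone of a pin variable of value $a$, map the $a$th label to the letter of the zone, and the others to $*$. In the zone of a cut variable of value $a$, map the first $2a-1$ labels to $c$ and the rest to $\bar c$, in both rows. The words of these maps lie in $L(P)$, and all requirements hold.

Conversely, take admissible maps meeting the requirements. By (a) and (b), the anchors and one label from each pin zone spell $P[M]$ in every row. By (1), no pin zone contains a second label mapped to its letter. Also by (1), no cut zone contains a label mapped to $\bar c$ before a label mapped to $c$.

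Let $v$ be a cut variable. By (c), some $B_{v,b}$ holds. If $A_{v,a}$ holds too, row $j$ gives $2a-1<2b$, and row $j'$ gives $2b-1<2a$. Hence $a=b$.

Thus at most one term $A_{v,a}$ holds for each variable $v$. Give $v$ the corresponding value, or any value if none holds. By (d), every clause is satisfied. □

**Proof of Lemma 4** (*conclusion*). Within one requirement, all statements about a given row ask for the same letter. For (d), this follows from the assumption on the groups. There are $O(G+R)$ requirements, with $O(q(G+R)^2)$ terms in total.

Add $K-2G$ address rows. We can choose $K$ of the stated size so that there are at most $2^{K-2G}$ requirements and fewer than $2^{K-1}$ terms.

For each requirement $i$, reserve a pattern $\sigma_i\in\{0,1\}^K$. In the rows mentioned by the requirement, it has the letters asked for. Its part in the address rows is different for different $i$. For a pattern $\sigma$, let $\alpha_\sigma$ be the column with label $\alpha_{\sigma(j)}$ in row $j$. The matrix has two kinds of columns.

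- For each unreserved pattern $\sigma$, it has the *filler* $\alpha_\sigma$.
- For each term of requirement $i$, it has a *test*, obtained from $\alpha_{\sigma_i}$ by putting the labels named in the term into their rows.

Suppose that admissible maps meet the requirements. In the address rows, use the admissible map $\alpha_c\mapsto c$. The fillers then give all unreserved patterns, and the tests give all reserved ones.

Conversely, suppose that admissible maps shatter the rows. If in some row neither $\alpha_0$ nor $\alpha_1$ were mapped to a letter $c$, the $2^{K-1}$ patterns with $c$ in that row would all come from tests. There are too few tests for this. After complementing some maps, we may therefore assume that $\alpha_c\mapsto c$ in every row.

No filler now gives $\sigma_i$, and the address rows exclude the tests of the other requirements. Hence a test of requirement $i$ gives $\sigma_i$, which means that its term holds. Claim 1 completes the proof. □

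**Proof of Theorem 2.** For a formula with $R$ clauses and $O(\log^2R)$ variables, take $G=\lceil\log R\rceil$. Use just one variable in each group, and let it hold $O(\log R)$ bits. A Boolean literal is then a disjunction of conditions on one variable. Lemma 4 gives a polynomial-time reduction.

Next take a sparse formula with $V$ variables. Put $b=\lceil\sqrt{V/\delta}\rceil$ and $q=2^b$. Lemma 3, with $w=2\delta b$, gives $G\le b/2+O(1)$ groups. Pack each group into $2\delta$ variables of $b$ bits. Lemma 4 applies with $K=b+O(\log V)$, so
$$
\log^2n\le(1+o(1))V/\delta.
$$
The excluded running time would decide the formula in time $2^{(1-\varepsilon/\delta+o(1))V}$, contrary to SETH. □

We now show that this bound is attained.

**Theorem 3.** *Let $\Psi$ be a restricted order-invariant family. The $\Psi$-shattering problem for $r$ columns and $K\le\log r$ rows can be solved in time $r^{\delta K}2^{o(\log^2r)}$. If $\delta=0$, it can be solved in polynomial time.*

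The main task is to spend only about $\sqrt r$ choices on each cut. We use a partition in the style of Overmars and Yap [13], and follow the method of Chan [3]. For constant $d$, that method handles $N$ coloured orthants in $\mathbb R^d$ in time close to $N^{d/2}$. Here $d$ grows with $r$, and a single column stands for up to $2^d$ orthants. Listing the orthants could cancel the whole saving, so we keep them implicit and account for them by weights.

A *cell* is a product $X=X_1\times\dots\times X_d$ of nonempty finite sets of integers. An *item* has thresholds $a_1,\dots,a_d$. It *crosses* $X$ in coordinate $i$ if $t_i<a_i$ holds for some but not all $t_i\in X_i$. A *box* is a product of intervals. It crosses $X$ in coordinate $i$ if its $i$th interval contains some but not all elements of $X_i$. We write $\operatorname{cr}(o,X)$ for the number of coordinates in which an item or box $o$ crosses $X$.

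**Lemma 5.** *Given a family of items, a family of boxes and an integer $s\ge d$, a cell can be partitioned into at most $(8s)^d$ cells $X'$ such that, for each of the two families $\mathcal O$ and each $X'$,*
$$
\sum_{o\in\mathcal O:\ \operatorname{cr}(o,X')\ge2}2^{\operatorname{cr}(o,X')}\le\frac{12d^2}{s^2}|\mathcal O|.
$$
*The construction takes polynomial time per cell.*

**Proof.** We split the coordinates in turn, treating each current piece separately. In a piece, give an object weight $2^k$ if it crosses the piece in $k$ of the coordinates already processed. Divide each family into the class with $k=0$ and the class with $k\ge1$.

Let $i$ be the next coordinate, and consider a class of total weight $W$. For each object, the relevant comparison or membership changes at no more than two gaps between consecutive elements of $X_i$. Place the object's weight on those gaps. Scan the gaps, and split at a gap whenever the weight accumulated since the last split exceeds $W/s$.

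This makes fewer than $2s$ splits. In each part, the objects of the class that cross in coordinate $i$ have total weight at most $W/s$. Doing this for all four classes gives at most $8s$ parts.

For one family $\mathcal O$, let $W_1$ and $W_2$ be the total weights of the objects with $k\ge1$ and $k\ge2$. In any new part,
$$
W_1'\le(1+1/s)W_1+2|\mathcal O|/s,\qquad W_2'\le W_2+2W_1/s.
$$
Both quantities start at zero. Since $(1+1/s)^d<3$, we always have $W_1\le6d|\mathcal O|/s$. At the end, $W_2\le12d^2|\mathcal O|/s^2$. □

**Lemma 6.** *Let $X$ be a cell with $d=O(\log r)$ coordinates and $O(r)$ values in each. Suppose that there are at most $r$ items and at most $r$ colours. At each $t\in X$, an item displays at most one colour, computable in polynomial time from the truth values of its comparisons $t_i<a_i$. Then we can decide in time $r^{d/2}2^{o(\log^2r)}$ whether all colours are displayed at some $t\in X$.*

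**Proof.** We may assume that $d\ge1$ and that $r$ is large. Put
$$
\ell=\log r,\qquad s=2^{\lceil\sqrt\ell\rceil},\qquad \rho=12d^2/s^2<1.
$$

A subproblem consists of a cell, a set of *live* items, and a set of *open* colours, with a box $B_c$ for each open colour $c$. It asks for a point $t$ in the cell such that, for each open $c$,
$$
t\notin B_c\quad\text{or}\quad\text{some live item displays }c\text{ at }t.
$$
Initially all items are live, all colours are open, and each $B_c$ is the whole space. A subproblem without open colours is accepted.

Otherwise, call an open colour *idle* if no live item displays it anywhere in the cell. The idle colours can be found in time $2^dr^{O(1)}=r^{O(1)}$. Apply Lemma 5 to the live items and the boxes of the open colours. For each resulting cell $X'$, form a child in two steps.

1. Remove each live item with $\operatorname{cr}\le1$ in $X'$. For an open colour $c$, the points where this item does not display $c$ form all of $X'$, none of it, or its intersection with a coordinate half-space. Intersect $B_c$ with the corresponding box. The boxes of idle colours stay unchanged.
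2. Close each idle colour $c$ with $\operatorname{cr}(B_c,X')\le1$. Its condition is simply $t\notin B_c$. The set $B_c\cap X'$ is empty, is all of $X'$, or is defined by one coordinate. Delete it from the cell. What remains is a cell or is empty, and in the latter case we discard the child.

Both steps preserve the solutions in $X'$. We solve the children recursively.

An item with crossing number $k$ can display at most $2^k$ colours in a cell, and shrinking the cell does not increase $k$. By Lemma 5 and induction, a subproblem at depth $i$ has at most $\rho^ir$ live items, and together they can display at most $\rho^ir$ colours.

Let $\mu_i$ be the largest number of open colours at depth $i$. A colour stays open in a child only if it was not idle in the parent, or its unchanged box crosses $X'$ in at least two coordinates. Hence
$$
\mu_{i+1}\le\rho^ir+\rho\mu_i.
$$
As $\mu_0\le r$, it follows that $\mu_i\le(i+1)\rho^{i-1}r$.

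Since $\log(1/\rho)=2\log s-O(\log\ell)$, the recursion has depth
$$
H\le\frac{\ell}{2\log s}+O(\log\ell).
$$
The running time is at most
$$
r^{O(1)}(8s)^{dH}\le r^{d/2}\,2^{O(\ell^{3/2}\log\ell)}.\qquad\square
$$

**Proof of Theorem 3.** By Lemmas 1 and 2, we may look for one setting of a maximal template $P_j$ in each row $j$. Each $P_j$ must contain both letters. Try all choices of templates; there are $2^{O(K)}=r^{O(1)}$ of them. Also try all pairs of columns $f_0,f_1$ as the sources of the all-zero and all-one patterns.

If $P_j$ has no infinite run of $c$, the label of $f_c$ in row $j$ must be a pin of letter $c$. There are constantly many choices of which pin it is. This leaves $\pi(P_j)$ pins in row $j$. All choices of pins can therefore be enumerated in $r^{\sum_j\pi(P_j)+O(1)}$ steps.

It remains to choose $d=\sum_j\kappa(P_j)=O(\log r)$ cuts. The pattern of a column now depends only on how each cut compares with the column's label in the row of that cut. Apply Lemma 6, with the columns as items and the $2^K\le r$ binary patterns as colours. The time for one choice of templates is
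$$
r^{\sum_j(\pi(P_j)+\kappa(P_j)/2)}\,2^{o(\log^2r)}\le r^{\delta K}2^{o(\log^2r)}.
$$

If $\delta=0$, no pins or cuts remain after the initial choices. We then check polynomially many candidates directly. □

## 5. Complexity of the nonuniform Ψ-dimension problems

We now combine the cost of choosing the rows with the cost of choosing the maps.

**Theorem 4.** *Let $\Psi$ be a restricted order-invariant family, and let $\gamma=\max\{1/4,\delta(\Psi)\}$. The nonuniform $\Psi$-dimension problem can be solved in time $n^{(\gamma+o(1))\log n}$. Under SETH, for no $\varepsilon>0$ can it be solved in time $O(n^{(\gamma-\varepsilon)\log n})$.*

**Proof.** The shattering problem is the special case $K=m$, so Theorems 1 and 2 give the lower bound.

For the upper bound, we may assume $K\le\log r$. Apply Theorem 3 to every set of $K$ rows. Writing $r=n^\beta$ with $0\le\beta\le1$, we see that the logarithm of the running time is at most
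$$
\bigl(\beta(1-\beta)+\delta\beta^2+o(1)\bigr)\log^2n.
$$
If $\delta=0$, we use $\beta(1-\beta)\le1/4$. Otherwise $\delta\ge1/2$, so $\beta\le\delta(1+\beta)$. Multiplying by $1-\beta$ gives $\beta(1-\beta)+\delta\beta^2\le\delta$. □

**Corollary 1.** *The pseudo-dimension can be computed in time $n^{(1/2+o(1))\log n}$. Under SETH, the constant $1/2$ is optimal, even for deciding whether a given set is pseudo-shattered.*

## 6. Complexity of the Ψ\*-dimension problems

It remains to treat the full families.

**Theorem 5.** *Let $\Psi$ be a full order-invariant family, for example $\Psi_*$. All three problems of Definition 2 can be solved in time $2^{(1+o(1))n}$. Under ETH, there is an $\varepsilon>0$ such that none of them can be solved in time $O(2^{\varepsilon n})$.*

A matrix with $K$ shattered rows has at least $2^K$ columns. To obtain a reduction of linear size, we make the columns test $\Omega(K)$ clauses each, on average. Packing logarithmically many variables into one object is also the starting point of the tight bounds for graph embedding in [4]. In our construction the clauses are enforced by counting: designated columns use up every pattern that would falsify a clause.

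**Proof.** For the upper bound, try every assignment of bits to the pairs consisting of a row and a label occurring in it. In the uniform case, assign bits to the labels. There are at most $2^n$ assignments, and each is checked in time $n^{O(\log n)}$.

For the lower bound, take a sparse 3-CNF formula with $V$ variables, where $V$ is large. By padding short clauses with new variables in all possible ways, we may assume that each clause has exactly three distinct variables. This changes $V$ by a constant factor. We construct, in time $2^{o(V)}$, a list of matrices of size $O(V)$ with the following properties.

(i) If the rows of some matrix in the list are $\Psi$-shattered, the formula is satisfiable.

(ii) If the formula is satisfiable, the rows of some matrix in the list are uniformly $\Psi$-shattered.

These properties prove the lower bound for all three problems.

*Grouping the clauses.* Put $k=\lfloor(\log V)/4\rfloor$ and $T=8^k\le V^{3/4}$. Choose a power of two $b$ such that $B=Tb/16$ satisfies
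$$
V/k^3\le B<2V/k^3.
$$
Define the integer $a$ by $2^{k+a}=2Tb$.

By Lemma 3, we can assign the variables to $k$ *data rows*, with $O(V/k)$ variables in each, so that every clause uses three different rows. A clause determines a triple of rows and a *forbidden pattern* on that triple, namely its falsifying assignment.

Divide the clauses having the same triple and forbidden pattern into *bundles* of size $B$, with at most one smaller bundle. Each row meets
$$
O\bigl(V/(kB)\bigr)+O(k^2)=O(k^2)
$$
bundles. Greedy colouring therefore divides the bundles into $O(k^2)$ *sections*, such that the bundles of a section use disjoint triples. Add at least one *constant section*, so that the number of sections is a power of two and is still $O(k^2)$.

*The matrices.* Besides the data rows, there are $a$ *spare rows*, and address rows that identify the section by the labels 0 and 1. Each section has exactly $2^{k+a}$ columns. If $K$ is the total number of rows, there are thus exactly
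$$
2^K=O(k^2B)=O(V/\log V)
$$
columns, and the size is $K2^K=O(V)$.

A constant section lists all vectors of labels 0 and 1 on the data and spare rows. For the other sections, give each variable a label of its own. A *fresh* label is one that occurs only once in the matrix.

Consider a section with $h$ bundles. Choose a table with $T$ lines, each containing one of the symbols $\mathsf F,\mathsf C,\mathsf N$ for each bundle. Every line produces a *batch* of $b$ columns. On the triple of a bundle, each column of the batch contains:

- for $\mathsf F$, the forbidden pattern, written with the labels 0 and 1;
- for $\mathsf C$, the three variable labels of the next clause of the bundle, taken in a fixed cyclic order;
- for $\mathsf N$, three fresh labels.

All its other data and spare entries are fresh.

The *type* of a column is the set $\tau\subseteq\{1,\dots,h\}$ of bundles for which it does not use $\mathsf F$. The type of a pattern in $\{0,1\}^{k+a}$ is the set of bundles whose forbidden pattern it avoids. The number of patterns of type $\tau$ is
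$$
N_\tau=7^{|\tau|}2^{k+a-3h}.
$$
Discard the table if some clause of the section is never used, or if more than $N_\tau$ columns have some type $\tau$. Otherwise add columns using only $\mathsf F$ and $\mathsf N$, until each type $\tau$ has exactly $N_\tau$ columns.

The list contains one matrix for every choice of surviving tables, one per nonconstant section. Its length is at most $2^{O(k^3T)}=2^{o(V)}$.

*Proof of (i).* There are exactly $2^K$ columns, so shattering maps give a bijection from the columns to $\{0,1\}^K$. In every row, the labels 0 and 1 receive different bits. For a data or spare row, this follows from the constant section. For an address row, it holds because there are no other labels. After complementing some maps, we may assume that they all fix 0 and 1.

The columns of each section now correspond bijectively to $\{0,1\}^{k+a}$. Fix a bundle $i$. The number of columns using $\mathsf F$ for it is $\sum_{\tau\not\ni i}N_\tau$. This is exactly the number of patterns that show its forbidden pattern. Hence no column using $\mathsf C$ for this bundle shows that pattern.

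Give each variable the bit assigned to its label in its row. Since every clause is used, this assignment satisfies the formula.

*Proof of (ii).* Fix a satisfying assignment. Map 0 and 1 to themselves, and map each variable label to its value. We must choose the tables and the values of the fresh labels. This can be done separately in each section.

Choose the symbols of the table independently, with probabilities $1/8$, $1/8$ and $6/8$ for $\mathsf F$, $\mathsf C$ and $\mathsf N$. Process the batches in order. Consider one bundle and one column of the current batch. The earlier batches determine which clause would be placed there if the symbol were $\mathsf C$. Let $p$ be the values of its three variables, which differ from the forbidden pattern.

If the symbol is $\mathsf N$, give the three fresh labels one of the six patterns other than $p$ and the forbidden one, uniformly at random. Give uniform bits to the fresh labels in data rows outside the triples. Make all these choices independently. Conditional on the earlier batches, the data pattern of each column is then uniform in $\{0,1\}^k$.

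Fix a data pattern. Its number of occurrences in a batch lies in $[0,b]$ and has conditional mean $b2^{-k}$. By Azuma's inequality, it occurs more than $2Tb2^{-k}=2^a$ times with probability at most
$$
\exp\bigl(-T4^{-k}/2\bigr)=\exp(-2^{k-1}).
$$
By Hoeffding's inequality, a given bundle receives $\mathsf C$ in fewer than $T/16$ lines with probability at most $\exp(-T/128)$. For large $V$,
$$
2^k\exp(-2^{k-1})+h\exp(-T/128)<1.
$$
We can therefore fix an outcome in which none of these events occurs.

Each bundle then has at least $Tb/16=B$ places for clauses, so every clause is used. Each data pattern occurs at most $2^a$ times, so we can choose the spare bits to make the patterns of all batch columns distinct. Every such column has the same type as its pattern. Hence there are at most $N_\tau$ columns of type $\tau$, and the table survives.

Finally, use the fresh labels of the added columns to produce the unused patterns of their types. Every pattern now occurs. Each label has received a single value, so the shattering is uniform. □

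## 7. Conclusion

We have classified the $\Psi$-dimension problems for all order-invariant families. For restricted families, the optimal constants $\gamma$ in $n^{(\gamma+o(1))\log n}$ under SETH are exactly
$$
\tfrac14,\ \tfrac12,\ 1,\ \tfrac32,\ 2,\ \dots,
$$
and only $1/4$ occurs for the uniform problems. For full families, the optimal time under ETH is $2^{\Theta(n)}$.

Order-invariance is what provides the templates. We do not know what replaces $\delta(\Psi)$ when the labels have more structure, for instance when they are points in the plane and $\Psi$ consists of half-planes. The best constant in the exponent of Theorem 5 also remains open.
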